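# How many $k$-monotone functions are there when $k$ is large?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The metric and bracketing entropies of the bounded $k$-monotone functions are determined up to a constant factor in the radius, uniformly in $3\le k\le\infty$. Their order is $\min(k,|\log\varepsilon|)^3\varepsilon^{-1/k}$, and an explicit function of $|\log\varepsilon|/k$ describes the passage to Laplace transforms, with the exact leading constant. The same function governs isotropic characteristic functions in high dimension and the small deviations of an associated family of Gaussian processes.

## 1. Introduction

Let $k\ge2$ be an integer. A function $f$ on $(0,\infty)$ is $k$-monotone if $(-1)^jf^{(j)}$ is non-negative, non-increasing and convex for $0\le j\le k-2$. By a theorem of Williamson (1956), the $k$-monotone functions bounded by $1$ form the class
$$\mathcal M_k=\Big\{f:\ f(t)=\int_{[0,\infty)}(1-tx)_+^{k-1}\mu(dx),\ \mu\ge0,\ \|\mu\|\le1\Big\}.$$
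These classes decrease with $k$. Their intersection $\mathcal M_\infty$ consists of the Laplace transforms of measures of mass at most one. In statistics they provide a scale of shape constraints leading from convexity to complete monotonicity; see Balabdaoui and Wellner (2007).

We measure the size of a class $\mathcal F$ by two numbers. The covering number $N(\varepsilon,\mathcal F,\|\cdot\|)$ is the least number of closed balls of radius $\varepsilon$ that cover $\mathcal F$. The bracketing number $N_{[\,]}(\varepsilon,\mathcal F,\|\cdot\|)$ is the least number of brackets $\{f:\underline f\le f\le\overline f\}$ of size $\|\overline f-\underline f\|\le\varepsilon$ that cover it. Centres and endpoints need not belong to $\mathcal F$.

For fixed $k$, the entropy of bounded $k$-monotone functions on $[0,1]$ has order $\varepsilon^{-1/k}$, with constants depending on $k$; see Gao (2008) and Gao and Wellner (2009). Gao, Li and Wellner (2010) proved that the entropy of $\mathcal M_\infty$ in $L^2[0,1]$ has order $|\log\varepsilon|^3$, and described their problem as the limiting case $k\to\infty$. However, their answer is not the limit of the earlier ones, since $\varepsilon^{-1/k}\to1$. How large must $k$ be before, at accuracy $\varepsilon$, there are no more $k$-monotone functions than Laplace transforms? And how does the power of $\varepsilon$ turn into a power of its logarithm?

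The answer is expressed through the functions
$$\psi(s)=\int_0^s\operatorname{arccot}y\,dy=\tfrac12\log(1+s^2)+s\operatorname{arccot}s,\qquad \Phi(\lambda)=\frac1{2\pi}\int_0^\infty(\lambda-\psi(s))_+^2\,ds.$$
Put
$$E_k(\Lambda)=k^3\Phi(\Lambda/k),\qquad E_\infty(\Lambda)=\lim_{k\to\infty}E_k(\Lambda)=\frac{\Lambda_+^3}{3\pi^2}.$$
Throughout the paper, constants do not depend on $k$. This includes those implicit in $O(\cdot)$ and in the two-sided estimate $\asymp$.

**Theorem 1.1.** For $1\le p<\infty$ there is a constant $C$, depending only on $p$, such that the following holds for $0<\varepsilon<1/C$. Write
$$m_\varepsilon=\min(k,|\log\varepsilon|),\qquad L=|\log\varepsilon|-\Big(\frac32-\frac1p\Big)\log m_\varepsilon.$$

(i) For every $k\in\{3,4,\dots,\infty\}$,
$$pE_k(L-C)\le\log N(\varepsilon,\mathcal M_k,L^p[0,1])\le\log N_{[\,]}(\varepsilon,\mathcal M_k,L^p[0,1])\le pE_k(L+C).$$

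(ii) Let $\mathcal R_d$ be the class of functions $t\mapsto\mathbb Ee^{itX_1}$, where $(X_1,\dots,X_d)$ is a rotation invariant random vector. For every $d\ge6$, with $k=d/2$,
$$2pE_k(L-C)\le\log N(\varepsilon,\mathcal R_d,L^p[0,1])\le\log N_{[\,]}(\varepsilon,\mathcal R_d,L^p[0,1])\le2pE_k(L+C).$$

The classes $\mathcal R_d$ of Schoenberg (1938) give another classical approach to Laplace transforms: as $d\to\infty$ they decrease to the functions $f(t^2)$ with $f\in\mathcal M_\infty$ and $f(0)=1$. Although their members oscillate, they obey the same law as $\mathcal M_k$.

**Corollary 1.2.** Let $H$ be either entropy in Theorem 1.1(i). The constants below depend only on $p$.

(i) Uniformly in $3\le k\le\infty$ and $0<\varepsilon<1/C$,
$$H\asymp\min(k,|\log\varepsilon|)^3\,\varepsilon^{-1/k}.$$

(ii) We have $H=(1+O(m_\varepsilon^{-1}\log m_\varepsilon))\,pE_k(|\log\varepsilon|)$. In particular, as $\varepsilon\to0$ and $k\to\infty$,
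$$H\sim\begin{cases}\dfrac p{\pi e}\,k^3\varepsilon^{-1/k}&\text{if }|\log\varepsilon|/k\to\infty,\\[2mm] p\,\Phi(\lambda)\,k^3&\text{if }|\log\varepsilon|/k\to\lambda\in(0,\infty),\\[2mm] \dfrac p{3\pi^2}\,|\log\varepsilon|^3&\text{if }|\log\varepsilon|/k\to0.\end{cases}$$

(iii) Let $\rho_n(k)=\inf\{\varepsilon:\log N(\varepsilon,\mathcal M_k,L^p[0,1])\le n\}$. For $n\ge C$ and $k\ge n^{1/3}$,
$$c\,\frac{n^{2/3}}k-C\le\log\frac{\rho_n(k)}{\rho_n(\infty)}\le C\,\frac{n^{2/3}}k+C.$$

Thus the entropies of $\mathcal M_k$ and $\mathcal M_\infty$ are asymptotically equal exactly when $k/|\log\varepsilon|\to\infty$. Their covering radii become comparable at a second threshold, $k\asymp|\log\varepsilon|^2$.

Both happen long before the two classes are within distance $\varepsilon$ of each other, which requires $k\ge c/\varepsilon$. Indeed, the integrals $I_1,I_2,I_3$ of a Laplace transform over the three thirds of $[0,1]$ satisfy $I_2^2\le I_1I_3$ by the Cauchy–Schwarz inequality. For the function $(1-t/k)^{k-1}=e^{-t}(1+(t-t^2/2)/k+O(k^{-2}))$, on the other hand, $I_2^2-I_1I_3\ge c/k$ when $k$ is large.

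There is a parallel result for Gaussian processes. For a Brownian motion $B$ and $x>0$, let
$$Y_k(x)=\int_0^1(1-tx/k)_+^{k-1}dB(t),\qquad Y_\infty(x)=\int_0^1e^{-tx}dB(t).$$
The process $Y_k(k/y)$, $0<y\le1$, is a weighted $(k-1)$-times integrated Brownian motion. For $Y_\infty$, Gao, Li and Wellner (2010) found the small deviation order $|\log\varepsilon|^3$.

**Theorem 1.3.** There is an absolute constant $C$ such that, for $3\le k\le\infty$ and $0<\varepsilon<1/C$,
$$2E_k\Big(\frac{|\log\varepsilon|}{1-1/(2k)}-C\Big)\le-\log\mathbb P\Big(\sup_{x>0}|Y_k(x)|\le\varepsilon\Big)\le2E_k\Big(\frac{|\log\varepsilon|}{1-1/(2k)}+C\Big).$$

The closest earlier results with exact constants concern a fixed kernel. Karol' and Nazarov (2010) and Aurzada, Gao, Kühn, Li and Shao (2013) obtained the leading $L^2$ small deviation constant for weighted Laplace transforms of white noise. They used eigenvalue asymptotics of Laptev (1974), which rest on Widom (1964). Aurzada et al. also gave the corresponding operator entropy, and the order in the supremum norm. Chen and Li (2003) estimated the small ball constant of integrated Brownian motion in terms of the order of integration, letting $\varepsilon\to0$ first. The function $E_k$ is a phase space integral of the kind found in Widom's work; here it is shown to be accurate uniformly in $k$, for convex hulls, and in every $L^p$. For a fixed finite $k$, our results determine the leading constant only up to a factor $1+O(1/k)$. The dimensions $d\le5$ are not treated.

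Section 2 rewrites both families of classes as convolutions. Section 3 proves the upper bound. It uses Cauchy's determinant, which Gao, Li and Wellner used for their lower bound, together with the positivity argument of Onsager (1939) for electrostatic energies. Section 4 proves the lower bound and completes the proofs of Theorem 1.1 and Corollary 1.2. Section 5 proves Theorem 1.3.

## 2. Mixtures as Convolutions

From now on $k\in[3,\infty]$ need not be an integer. Let $K(t)$ be one of
$$(1-t/k)_+^{k-1},\qquad {}_0F_1(;k;-kt)=\Gamma(k)(kt)^{(1-k)/2}J_{k-1}(2\sqrt{kt}),$$
both understood as $e^{-t}$ when $k=\infty$. Put $g(u)=\frac d{du}K(e^{-u})$. This function decays exponentially at $\pm\infty$; for the second kernel, note that $K'(t)=O_k(t^{-k/2-1/4})$ as $t\to\infty$. By Fubini's theorem,
$$\int K(e^{-u}x)\,\mu(dx)=(g*M)(u),\qquad M(v)=\mu([0,e^v]).$$
Let $\mathcal I$ be the set of non-decreasing functions from $\mathbb R$ to $[0,1]$. For $0<\sigma\le1$ we study the class
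$$\mathcal C=\{g*M:M\in\mathcal I\}\quad\text{in }L^p(\nu),\qquad \nu(du)=p\sigma e^{-p\sigma u}du\ \text{ on }(0,\infty).$$
Constants may depend on $p$ and $\sigma$.

The substitution $t=e^{-u}$ turns Theorem 1.1(i) into the case of the first kernel with $\sigma=1/p$. By Schoenberg's representation, $\mathcal R_d$ consists of the functions $\int K(t^2x)\mu(dx)$, with the second kernel, $k=d/2$, and $\mu$ a probability measure. Moving mass to infinity shows that these are dense in $L^p[0,1]$ among the functions with $\|\mu\|\le1$. So the substitution $t^2=e^{-u}$ reduces Theorem 1.1(ii) to the case of the second kernel with $\sigma=1/(2p)$.

Let $\psi_k(\xi)=k\psi(|\xi|/k)$ and $\psi_\infty(\xi)=\pi|\xi|/2$. These functions are concave and increasing in $|\xi|$, with Lipschitz constant $\pi/2$, and
$$E_k(\Lambda)=\frac1{2\pi}\int_0^\infty(\Lambda-\psi_k(\xi))_+^2\,d\xi.$$
We work with a parameter $\Lambda$, larger than a suitable constant, in place of $\varepsilon$. Define $R>0$ by $\psi_k(R)=\Lambda$, and set
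$$m=\min(k,\Lambda),\qquad\delta=\frac\sigma{8m},\qquad\theta=\frac R{\sqrt m},\qquad\varepsilon_\Lambda=m^{1/p-3/2}e^{-\Lambda}.$$
Note that $m\ge3$ and $R\ge2\Lambda/\pi\ge m/2$. Roughly, the visible part of $\mathcal C$ occupies frequencies up to $R$ on an interval of length $m$, so its dimension is of order $Rm$.

**Lemma 2.1.** We have
$$R\asymp me^{\Lambda/k},\qquad 1+R/k\asymp e^{\Lambda/k},\qquad E_k'(\Lambda)\asymp Rm,\qquad E_k(\Lambda)\asymp Rm^2.$$
Moreover, $\Phi(\lambda)>\lambda^3/(3\pi^2)$ for $\lambda>0$, and
$$\Phi(\lambda)=\frac{\lambda^3}{3\pi^2}\Big(1+\frac\lambda{\pi^2}+O(\lambda^2)\Big)\quad(\lambda\to0),\qquad\Phi(\lambda)\sim\frac{e^{\lambda}}{\pi e}\quad(\lambda\to\infty).\tag{1}$$

*Proof.* The case $k=\infty$ is immediate. From $1/(1+s)\le\operatorname{arccot}s\le2/(1+s)$ and the formula for $\psi$,
$$\log(1+s)\le\psi(s)\le\min\{2\log(1+s),\,1+\log(1+s)\}.$$
Hence $\psi^{-1}(\lambda)\asymp e^\lambda-1$. We have $R=k\psi^{-1}(\Lambda/k)$, $\Phi''=\psi^{-1}/\pi$ and $\Phi(0)=\Phi'(0)=0$, so the first assertions follow by integration. The others follow in the same way from three facts: $\psi^{-1}(\lambda)>2\lambda/\pi$; $\psi^{-1}(\lambda)=2\lambda/\pi+4\lambda^2/\pi^3+O(\lambda^3)$ at zero; and $\psi^{-1}(\lambda)\sim e^{\lambda-1}$ at infinity. ∎

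In particular $(\log E_k)'(\Lambda)\asymp1/m$. So for each constant $A\ge0$ there is a constant $A'$ such that, for large $\Lambda$,
$$(1+A/m)E_k(\Lambda)\le E_k(\Lambda+A'),\qquad(1-1/m)E_k(\Lambda-A)\ge E_k(\Lambda-A').\tag{2}$$

Write $\hat h(\xi)=\int h(u)e^{-i\xi u}du$, and let $b(D)$ denote multiplication of $\hat h$ by $b$. The beta integral and Weber's integral (Watson 1944, §13.24) give
$$\varphi(\xi):=\hat g(\xi)=-\int_0^\infty K'(t)t^{i\xi}dt=\Gamma(1+i\xi)\,\frac{\Gamma(k)k^{\pm i\xi}}{\Gamma(k\pm i\xi)}.\tag{3}$$
The upper sign belongs to the first kernel and the lower sign to the second. For $k=\infty$ the fraction is $1$. The two kernels have the same $|\varphi|$, which explains why the two parts of Theorem 1.1 agree. We compare $\varphi$ with the weights
$$\beta_\pm(\xi)=e^{-\psi_k(\xi)}(1+|\xi|/R)^{\pm9/4}.$$
Since $\psi_k'(\xi)\ge3/(3+\xi)$ for $\xi>0$, both weights are bounded and square integrable.

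**Lemma 2.2.** After a suitable translation of $g$, which does not change $\mathcal C$,
$$(1+|\xi|/R)\,(|\varphi|+|\varphi'|)\le C\theta\beta_+,\qquad(1+|\xi|)^2\big(|1/\varphi|+|(1/\varphi)'|\big)\le\frac{CR^2}{\theta\beta_-}.$$

*Proof.* Uniformly for $y\ge1$ and real $\xi$, Stirling's formula gives
$$\log|\Gamma(y+i\xi)|=(y-\tfrac12)\log|y+i\xi|-\xi\arctan(\xi/y)-y+O(1)$$
and $(\Gamma'/\Gamma)(y+i\xi)=\log(y+|\xi|)+O(1)$. Applied to (3), these yield
$$|\varphi(\xi)|\asymp\tau(\xi)e^{-\psi_k(\xi)},\qquad\varphi'(\xi)/\varphi(\xi)=i\chi(\xi)+O(1),$$
where
$$\tau(\xi)=\sqrt{(1+|\xi|)(1+|\xi|/k)},\qquad\chi(\xi)=\log(1+|\xi|)\mp\log(1+|\xi|/k).$$
Replace $g(u)$ by $g(u-\chi(R))$, and put $x=(1+|\xi|)/(1+R)$. The ratio $(1+|\xi|/k)/(1+R/k)$ lies between $1$ and $x$. Therefore $|\varphi'/\varphi|\le C(1+|\log x|)$ after the translation, and $\tau(\xi)/\tau(R)$ lies between $\sqrt x$ and $x$. Also $\tau(R)\asymp\theta$ by Lemma 2.1. Both inequalities now follow from $x\le1+|\xi|/R$ and
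$$\max(\sqrt x,x)(1+|\log x|)\le C(1+x)^{5/4},\qquad\frac{x^2(1+|\log x|)}{\min(\sqrt x,x)}\le C(1+x)^{9/4}.\qquad∎$$

We keep this translate of $g$. Let $w(u)=1+\delta^2u^2$, and note that $w(u)\le e^{\delta u}$ for $u\ge0$. Put
$$\mathcal H=L^2(\mathbb R,du/w),\qquad\|h\|_\pm=\|\beta_\pm(D)^{-1}h\|_{L^2(\mathbb R)}.$$
The measure $du/w$ has mass $\pi/\delta\asymp m$.

**Lemma 2.3.** (i) If $M\in\mathcal H$ and $F=g*M$, then
$$\|F/w\|_+\le C\theta\|M\|_{\mathcal H},\qquad\|F'/w\|_+\le CR\theta\|M\|_{\mathcal H}.$$

(ii) For real $Z\in L^2(\mathbb R)$, put $X=w^{-1}\beta_-(D)Z$ and $F_Z=(\sigma+\delta)X-X'$. There is a constant $C_0$ such that
$$\mathcal E:=\{F_Z/(C_0Rm):\|Z\|_2\le1\}\subset\mathcal C-\mathcal C.$$

*Proof.* The functions $\log\beta_\pm$ have Lipschitz constant less than $4$. So multiplication by $e^{isu}$ has norm at most $e^{4|s|}$ for each of the norms $\|\cdot\|_\pm$. Since $(1+i\delta u)^{-1}=\int_0^\infty e^{-s}e^{-i\delta su}ds$ and $\delta\le1/8$, division by $1+i\delta u$ has norm at most $2$. The same holds for $1-i\delta u$.

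(i) Write $M=(1+i\delta u)M_0$, so that $\|M_0\|_2=\|M\|_{\mathcal H}$. The Fourier transform of $ug(u)$ is $i\varphi'$, and hence
$$F=(1+i\delta u)\varphi(D)M_0+\delta\varphi'(D)M_0.$$
The same identity holds for $F'$ with $i\xi\varphi$ in place of $\varphi$. Divide by $w=(1+i\delta u)(1-i\delta u)$ and apply the first inequality of Lemma 2.2.

(ii) Let $\|Z\|_2\le1$. Then $X$ and $X_1=(1+i\delta u)X$ have $\|\cdot\|_-$ norm at most $4$. Put $q=(\sigma+\delta-i\xi)/\varphi$ and $q_1=i\xi q$. By Lemma 2.2,
$$|q|+|q_1|+|q_1'|\le CR\sqrt m/\beta_-.$$
So $M=q(D)X$ is a real function in $L^2(\mathbb R)$ with $g*M=F_Z$, and
$$(1+i\delta u)M'=q_1(D)X_1-\delta q_1'(D)X$$
has $L^2$ norm at most $CR\sqrt m$. By the Cauchy–Schwarz inequality, $\|M'\|_1\le CRm$. Since $M$ vanishes at $-\infty$, it is a difference of two elements of $C_0Rm\,\mathcal I$. ∎

## 3. Upper Bound Estimate

We need two standard tools. The first is Theorem 2.7.5 of van der Vaart and Wellner (1996): for every probability measure $P$ on the line, the monotone functions with values in $[0,1]$ have $L^p(P)$ bracketing entropy at most $C_p/\varepsilon$. Taking differences gives the following form.

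**Lemma 3.1.** Let $r,V>0$ and let $P$ be a probability measure on an interval. The functions whose supremum norm and total variation are at most $V$ can be covered by at most $e^r$ brackets of $L^p(P)$ size $C_pV/r$.

The second tool is a volume comparison. For a compact operator $S$ between real Hilbert spaces, let $s_j(S)$ be its singular values and let $\mathbb B$ be the unit ball of its domain.

**Lemma 3.2.** Let $\eta>0$ and $\Sigma=\sum_j\log_+(s_j(S)/\eta)$.

(i) We have $\log N(5\eta,S\mathbb B)\le\Sigma$.

(ii) If $\mathcal K$ is bounded and convex and $S\mathbb B\subset\mathcal K-\mathcal K$, then $\log N(\eta/4,\mathcal K)\ge\Sigma$.

*Proof.* We may take $\eta=1$.

(i) Project onto the axes with $s_j>2$, which moves points of $S\mathbb B$ by at most $2$. The projected ellipsoid $\mathcal E_0$ contains the ball of radius $2$. Take a maximal subset of $\mathcal E_0$ with mutual distances greater than $4$. The balls of radius $2$ about its points are disjoint and lie in $2\mathcal E_0$, so there are at most $\prod_{s_j>2}s_j$ points. They form a $\sqrt{20}$-net of $S\mathbb B$.

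(ii) Let $\mathcal K_0$ be the projection of $\mathcal K$ onto the $n$ axes with $s_j>1$. The inequality $\operatorname{vol}(\mathcal K_0-\mathcal K_0)\le4^n\operatorname{vol}\mathcal K_0$ of Rogers and Shephard (1957) shows that $\operatorname{vol}\mathcal K_0$ is at least $e^\Sigma$ times the volume of a ball of radius $1/4$. ∎

For $a>0$, define $S_a^\pm:L^2(\mathbb R)\to L^2(0,\infty)$ by
$$(S_a^\pm Z)(u)=e^{-au}(\beta_\pm(D)Z)(u).$$
These are Hilbert–Schmidt operators. They preserve real functions, so their singular values are the same over $\mathbb R$ and over $\mathbb C$. The main estimate of this section is the following.

**Lemma 3.3.** For $a=\sigma-3\delta$,
$$\frac12\sum_j\log\big(1+e^{2\Lambda}s_j(S_a^+)^2\big)\le\frac{E_k(\Lambda)}a+CRm.$$

*Proof.* Let $S=e^\Lambda S_a^+$ and $b=e^\Lambda\beta_+$. On the Fourier side, $S^*S$ has kernel
$$\frac{b(\xi)b(\xi')}{2\pi(2a+i(\xi-\xi'))}.$$
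Fredholm's expansion reads
$$\det(1+S^*S)=\sum_{n\ge0}\frac1{n!}\int_{\mathbb R^n}\Delta_n\prod_{j=1}^n\frac{b(\xi_j)^2d\xi_j}{2\pi},\tag{4}$$
where, by Cauchy's identity,
$$\Delta_n=\det\Big(\frac1{2a+i(\xi_j-\xi_l)}\Big)_{j,l\le n}=(2a)^{-n}\prod_{j<l}\frac{(\xi_j-\xi_l)^2}{(\xi_j-\xi_l)^2+4a^2}.$$
Introduce
$$G(\xi)=\frac12\log\frac{\xi^2+4a^2}{\xi^2+\delta^2},\qquad\hat G(v)=\pi\,\frac{e^{-\delta|v|}-e^{-2a|v|}}{|v|}\ge0.$$
Since $e^{G(0)}=2a/\delta$,
$$\Delta_n\le\delta^{-n}\exp\Big(-\sum_{j,l=1}^nG(\xi_j-\xi_l)\Big).\tag{5}$$

Let $Q=(\Lambda-\psi_k)_+$, and let $U$ be the convolution of $Q$ with the Poisson kernel $\delta/(\pi(\xi^2+\delta^2))$. Thus $\hat U=e^{-\delta|v|}\hat Q$. Expanding the square in
$$\frac1{2\pi}\int\hat G(v)\Big|\sum_je^{-iv\xi_j}-\frac{\hat U(v)}{\hat G(v)}\Big|^2dv\ge0$$
gives
$$\sum_{j,l}G(\xi_j-\xi_l)\ge2\sum_jU(\xi_j)-I,\qquad I=\frac1{2\pi}\int\frac{|\hat U|^2}{\hat G}\,dv.$$
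Insert this in (5) and sum the series (4). We obtain
$$\log\det(1+S^*S)\le I+\frac1{2\pi\delta}\int b^2e^{-2U}d\xi.\tag{6}$$

We first estimate $I$. The inequality $y/(1-e^{-y})\le1+y$, with $y=(2a-\delta)|v|$, and Plancherel's theorem give
$$I\le\frac{\|Q\|_2^2}{\pi(2a-\delta)}+\frac{\|Q\|_2\|Q'\|_2}\pi.$$
Here $\|Q\|_2^2=4\pi E_k(\Lambda)\le CRm^2$, and
$$\|Q'\|_2^2=2\int_0^R\operatorname{arccot}^2(\xi/k)\,d\xi\le C\min(R,k)\le Cm.$$
Since $\delta\asymp1/m$ and $m\le2R$, it follows that $I\le2E_k(\Lambda)/a+CRm$.

For the other term in (6), the subadditivity of $\psi_k$ and the bound $\psi(s)\le\min(2\sqrt s,\pi s/2)$ give
$$|Q(\xi)-Q(\xi-y)|\le\min(\Lambda,\psi_k(y))\le2\sqrt{m|y|}.$$
Hence $U\ge Q-C\sqrt{m\delta}\ge Q-C$, and
$$\int b^2e^{-2U}d\xi\le C\int e^{-2(\psi_k(\xi)-\Lambda)_+}(1+|\xi|/R)^{9/2}d\xi\le CR.$$
The last step uses that, for $|\xi|\ge R$,
$$\psi_k(\xi)-\Lambda\ge3\log\frac{3+|\xi|}{3+R}\ge3\log\frac{|\xi|}{4R}.$$
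So the second term in (6) is at most $CRm$. ∎

We now pass from this operator to $\mathcal C$ by applying Lemma 3.1 twice, each time at a cost of $Rm$ in entropy.

**Proposition 3.4.** $\ \log N_{[\,]}(C\varepsilon_\Lambda,\mathcal C,L^p(\nu))\le E_k(\Lambda+C)/\sigma$.

*Proof.* Put $a=\sigma-3\delta$, $\alpha=\sigma-\delta$ and $r=Rm$. For $M\in\mathcal H$ and $F=g*M$, define
$$(TM)(u)=e^{-(\sigma-2\delta)u}(F'(u)-\alpha F(u)),\qquad u>0.$$
By Lemma 2.3(i), $TM=e^{-\delta u}w\cdot S_a^+Z$ for some $Z$ with $\|Z\|_2\le CR\theta\|M\|_{\mathcal H}$. The factor $e^{-\delta u}w$ is at most one. By Lemmas 3.2(i) and 3.3, the image under $T$ of the unit ball of $\mathcal H$ is therefore covered by $\exp(E_k(\Lambda)/a+CRm)$ balls of radius $CR\theta e^{-\Lambda}$ in $L^2(0,\infty)$.

By Lemma 3.1, $\mathcal I$ is covered by $e^r$ balls of radius $C\sqrt m/r$ in $\mathcal H$. Since $T$ is linear, $\mathcal I$ can be split into at most $\exp(E_k(\Lambda)/a+CRm)$ parts whose images under $T$ have diameter at most
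$$\eta=C\,\frac{\sqrt m}r\,R\theta e^{-\Lambda}=C\,\frac Rm\,e^{-\Lambda}.$$

Fix $M_1$ in one part. For any $M$ in the same part, let $W=e^{-\alpha u}\,g*(M-M_1)$. Then $W(\infty)=0$ and $W'=e^{-\delta u}T(M-M_1)$. So the total variation of $W$ on $(0,\infty)$ is at most $C\sqrt m\,\eta$. By Lemma 3.1, these functions $W$ are covered by $e^r$ brackets of size $C\sqrt m\,\eta/r$ in $L^p(p\delta e^{-p\delta u}du)$.

Multiply the endpoints of these brackets by $e^{\alpha u}$ and add $g*M_1$. This gives brackets for the functions $g*M$, of $L^p(\nu)$ size at most
$$(\sigma/\delta)^{1/p}\,C\sqrt m\,\eta/r\le Cm^{1/p-3/2}e^{-\Lambda}.$$
The logarithm of the total number of brackets is at most $E_k(\Lambda)/a+CRm\le(1+C/m)E_k(\Lambda)/\sigma$. Now apply (2). ∎

## 4. Lower Bound Estimate

We begin with a converse to Lemma 3.3. The proof is a Jensen inequality argument of Berezin–Lieb type.

**Lemma 4.1.** For $0<a\le2$ and either sign,
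$$\sum_j\log_+\big(e^{\Lambda-1}s_j(S_a^\pm)\big)\ge\frac{E_k(\Lambda-10)}a.$$

*Proof.* Since $\beta_+\ge\beta_-$, it suffices to treat $S=S_a^-$. The function $\omega=-\log\beta_-$ is concave and increasing in $|\xi|$. Consider the orthonormal functions
$$h_{j,l}(u)=\sqrt2\sin(\pi ju)\,\mathbb I(l-1\le u\le l),$$
for those integers $j,l\ge1$ with $\psi_k(\pi j)+al<\Lambda-3$. Let $n$ be their number.

The probability density $|\hat h_{j,l}|^2/(2\pi)$ has second moment $\|h_{j,l}'\|_2^2=(\pi j)^2$, and $\pi j\le R$. So Jensen's inequality gives
$$\langle\omega(D)h_{j,l},h_{j,l}\rangle\le\omega(\pi j)\le\psi_k(\pi j)+2.$$
Let $\Delta$ be the Gram determinant of the $n$ functions $\beta_-(D)h_{j,l}$. Choose an orthonormal basis $e_1,\dots,e_n$ of the span of the $h_{j,l}$ which diagonalizes the form $\|\beta_-(D)h\|_2^2$. By Jensen's inequality again, and because the trace does not depend on the basis,
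$$\frac12\log\Delta=\sum_{q=1}^n\log\|\beta_-(D)e_q\|_2\ge-\sum_{q=1}^n\langle\omega(D)e_q,e_q\rangle\ge-\sum_{j,l}(\psi_k(\pi j)+2).$$

On the other hand, $\beta_-(D)h_{j,l}=S^*(e^{au}h_{j,l})$ and $\|e^{au}h_{j,l}\|_2\le e^{al}$. The operator $S^*$ multiplies $n$-dimensional volumes by at most $s_1(S)\cdots s_n(S)$. Thus Hadamard's inequality gives
$$\sqrt\Delta\le s_1(S)\cdots s_n(S)\prod_{j,l}e^{al}.$$
Combining the two bounds, we get
$$\begin{aligned}\sum_{q=1}^n\log(e^{\Lambda-1}s_q(S))&\ge\sum_{j,l\ge1}(\Lambda-3-\psi_k(\pi j)-al)_+\\&\ge\frac1\pi\int_0^\infty\!\!\int_0^\infty(\Lambda-10-\psi_k(\xi)-au)_+\,du\,d\xi=\frac{E_k(\Lambda-10)}a.\end{aligned}$$
The second inequality holds because $\psi_k(\xi)+au$ varies by at most $\pi^2/2+2<7$ on each rectangle $[\pi(j-1),\pi j]\times[l-1,l]$. ∎

The ellipsoid $\mathcal E$ of Lemma 2.3 lies in $\mathcal C-\mathcal C$. The usual bound $N(2\varepsilon,\mathcal C-\mathcal C)\le N(\varepsilon,\mathcal C)^2$ would lose a factor of two in the entropy. Lemma 3.2(ii) moves this loss into the radius.

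**Proposition 4.2.** Let $\mathcal A\subset L^p(\nu)$ be bounded and convex, with $\mathcal E\subset\mathcal A-\mathcal A$. Then
$$\log N(c\varepsilon_\Lambda,\mathcal A,L^p(\nu))\ge E_k(\Lambda-C)/\sigma.$$
In particular, this holds for $\mathcal A=\mathcal C$ and for $\mathcal A=\mathcal E$.

*Proof.* Put $a=\sigma+3\delta$ and $r=E_k(\Lambda-10)/(2\sigma m)\asymp Rm$. Define $J:L^p(\nu)\to L^2(0,\infty)$ by
$$(JF)(u)=e^{-2\delta u}w(u)\int_u^\infty e^{-(\sigma+\delta)v}F(v)\,dv.$$
For $F=F_Z$ the integral equals $e^{-(\sigma+\delta)u}X(u)$, so $JF_Z=S_a^-Z$. Hence the convex set $\mathcal K=C_0Rm\,J\mathcal A$ satisfies $S_a^-\mathbb B\subset\mathcal K-\mathcal K$. By Lemmas 3.2(ii) and 4.1,
$$\log N(e^{1-\Lambda}/4,\mathcal K)\ge E_k(\Lambda-10)/a.\tag{7}$$

Suppose $\|F\|_{L^p(\nu)}\le1$. By Hölder's inequality, the integral in the definition of $JF$ has total variation at most $Cm^{1-1/p}$ as a function of $u$. Also $e^{-2\delta u}w(u)\le e^{-\delta u}$. Lemma 3.1, applied in $L^2(2\delta e^{-2\delta u}du)$, shows that the image of the unit ball under $J$ is covered by $e^r$ balls of radius $Cm^{3/2-1/p}/r$. Since $r\asymp Rm$, for every $\varepsilon>0$ we have
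$$N(Cm^{3/2-1/p}\varepsilon,\mathcal K)\le e^rN(\varepsilon,\mathcal A,L^p(\nu)).$$
Take $\varepsilon=c\varepsilon_\Lambda$ with $c$ small and compare with (7). This gives
$$\log N(c\varepsilon_\Lambda,\mathcal A,L^p(\nu))\ge\Big(\frac1a-\frac1{2\sigma m}\Big)E_k(\Lambda-10)\ge\Big(1-\frac1m\Big)\frac{E_k(\Lambda-10)}\sigma.$$
The result follows from (2). ∎

*Proof of Theorem 1.1.* Let $A$ be a large constant and let $\Lambda=L\pm A$. For small $\varepsilon$, uniformly in $k$, the ratio $\min(k,\Lambda)/m_\varepsilon$ lies in $[1/2,2]$. So $\varepsilon_{L\pm A}$ is within a factor $3$ of $\varepsilon e^{\mp A}$. We can therefore choose $A$ such that
$$C\varepsilon_{L+A}\le\varepsilon\le c\varepsilon_{L-A},$$
where $C$ and $c$ are the constants of Propositions 3.4 and 4.2. These propositions give part (i) when $\sigma=1/p$, and part (ii) when $\sigma=1/(2p)$. ∎

*Proof of Corollary 1.2.* We have $L\pm C=|\log\varepsilon|+O(\log m_\varepsilon)$, and $(\log E_k)'\asymp1/m_\varepsilon$ in this range. Hence
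$$H=pE_k(|\log\varepsilon|)\exp\big(O(m_\varepsilon^{-1}\log m_\varepsilon)\big).$$
Parts (i) and (ii) now follow from Lemma 2.1.

For (iii), define $\Lambda_k$ by $pE_k(\Lambda_k)=n$. Propositions 3.4 and 4.2 give
$$\rho_n(k)\asymp\min(k,\Lambda_k)^{1/p-3/2}e^{-\Lambda_k}.$$
Since $\Lambda_k\le\Lambda_\infty\asymp n^{1/3}$, the ratio $\lambda=\Lambda_k/k$ is bounded when $k\ge n^{1/3}$. For finite $k$, Lemma 2.1 then gives
$$(\Lambda_\infty/\Lambda_k)^3-1=3\pi^2\Phi(\lambda)/\lambda^3-1\asymp\lambda.$$
Thus $\min(k,\Lambda_k)\asymp n^{1/3}$ and $\Lambda_\infty-\Lambda_k\asymp n^{2/3}/k$, which proves (iii). ∎

## 5. Small Deviation Estimate

In this section $K$ is the first kernel, $p=2$ and $\sigma=1/2$. Put
$$\eta_\Lambda=\sqrt{R/m}\;e^{-\Lambda}\asymp e^{-(1-1/(2k))\Lambda}.$$
To prove Theorem 1.3, it suffices to show that
$$\log\mathbb P(\sup|Y_k|\le C\eta_\Lambda)\ge-2E_k(\Lambda+C),\tag{8}$$
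$$\log\mathbb P(\sup|Y_k|\le c\eta_\Lambda)\le-2E_k(\Lambda-C).\tag{9}$$

Let $\mathcal W(F)=\int_0^1F(-\log t)\,dB(t)$ for $F\in L^2(\nu)$. Define $T_0:\mathcal H\to L^2(\nu)$ by $T_0M=g*M$, and put $a=\sigma-3\delta$. By Lemma 2.3(i), $e^{-u/2}T_0M=e^{-3\delta u}w\cdot S_a^+Z$, where $Z$ depends linearly on $M$ and $\|Z\|_2\le C\theta\|M\|_{\mathcal H}$. Therefore
$$s_j(T_0)\le C\theta e^{-\Lambda}b_j,\qquad b_j:=e^\Lambda s_j(S_a^+).$$
In particular $T_0$ is Hilbert–Schmidt. So there is a centered Gaussian vector $\zeta$ in $\mathcal H$ with
$$\mathcal W(T_0M)=\langle M,\zeta\rangle_{\mathcal H},\qquad\|\zeta\|_{\mathcal H}^2=\sum_js_j(T_0)^2\gamma_j^2,$$
where the $\gamma_j$ are independent standard normal variables. The values of $Y_k$ correspond to taking for $M$ the indicator of a half-line. Hence
$$\sup_{x>0}|Y_k(x)|=\|\zeta\|_*:=\sup_v\Big|\int_v^\infty\zeta\,\frac{du}w\Big|=\sup_{M\in\mathcal I}|\langle M,\zeta\rangle_{\mathcal H}|.\tag{10}$$

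*Proof of (8).* For $b\ge0$ we have $b^2/(1+b^2)\le\log(1+b^2)-2\log_+(b/e)$. So Lemmas 3.3, 4.1 and 2.1 give
$$n_0:=\sum_j\frac{b_j^2}{1+b_j^2}\le\frac2a\big(E_k(\Lambda)-E_k(\Lambda-10)\big)+CRm\le CRm.$$
Let $\Xi=\sum_jb_j^2\gamma_j^2$. Under the probability measure with density proportional to $e^{-\Xi/2}$, the mean of $\Xi$ is $n_0$. Markov's inequality for that measure gives
$$\mathbb P(\Xi\le2n_0)\ge\mathbb E\big[e^{-\Xi/2};\,\Xi\le2n_0\big]\ge\tfrac12\,\mathbb Ee^{-\Xi/2}=\tfrac12\prod_j(1+b_j^2)^{-1/2}.$$
By Lemma 3.3, it follows that
$$\log\mathbb P\big(\|\zeta\|_{\mathcal H}\le C\theta e^{-\Lambda}\sqrt{Rm}\big)\ge-E_k(\Lambda)/a-CRm.\tag{11}$$

We change the norm by a covering argument, as in Kuelbs and Li (1993). The primitives of the unit ball of $L^2[0,1]$ have entropy at most $C/\varepsilon$ in the supremum norm (Birman and Solomjak 1967). After the substitution $y=\pi^{-1}\arctan(\delta u)$, this shows that the unit ball of $\mathcal H$ is covered by $e^{Rm}$ balls of $\|\cdot\|_*$ radius $C\sqrt m/(Rm)$. The ball in (11) is then covered by $e^{Rm}$ balls of $\|\cdot\|_*$ radius
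$$C\,\frac{\sqrt m}{Rm}\,\theta e^{-\Lambda}\sqrt{Rm}=C\eta_\Lambda.$$
By the inequality of Anderson (1955), none of them has larger probability than the centered ball of the same radius. Together with (10), (11) and (2), this proves (8). ∎

*Proof of (9).* The set $\mathcal E$ is the image of the unit ball under a linear operator $V:L^2(\mathbb R)\to L^2(\nu)$. This operator is compact, because $\mathcal E\subset\mathcal C-\mathcal C$. By Proposition 4.2 and Lemma 3.2(i), there are constants $c_1,C_1$ such that
$$\sum_j\log_+(s_j(V)/\eta)\ge2E_k(\Lambda-C_1),\qquad\eta=c_1e^{-\Lambda}/m.$$
On the event $\sup|Y_k|\le\varepsilon$, formula (10) gives $|\mathcal W(F)|\le2\varepsilon$ almost surely, for all $F$ in a countable dense subset of $\mathcal E$. That is, $\sum_js_j(V)^2\gamma_j^2\le4\varepsilon^2$, where the $\gamma_j$ are now the values of $\mathcal W$ at the unit vectors along the axes of $\mathcal E$. Consequently
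$$\mathbb P(\sup|Y_k|\le\varepsilon)\le e^{2\varepsilon^2/\eta^2}\prod_j\big(1+s_j(V)^2/\eta^2\big)^{-1/2}\le\exp\big(2\varepsilon^2/\eta^2-2E_k(\Lambda-C_1)\big).$$
For $\varepsilon=c\eta_\Lambda$ with $c$ small, Lemma 2.1 gives $\varepsilon^2/\eta^2=(c/c_1)^2Rm\le E_k(\Lambda-C_1)/m$. Now (2) yields (9), and Theorem 1.3 is proved. ∎

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6** 170–176.

Aurzada, F., Gao, F., Kühn, T., Li, W. V. and Shao, Q.-M. (2013). Small deviations for a family of smooth Gaussian processes. *J. Theoret. Probab.* **26** 153–168.

Balabdaoui, F. and Wellner, J. A. (2007). Estimation of a $k$-monotone density: limit distribution theory and the spline connection. *Ann. Statist.* **35** 2536–2564.

Birman, M. Š. and Solomjak, M. Z. (1967). Piecewise polynomial approximations of functions of classes $W_p^\alpha$. *Mat. Sb.* **73** 331–355.

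Chen, X. and Li, W. V. (2003). Quadratic functionals and small ball probabilities for the $m$-fold integrated Brownian motion. *Ann. Probab.* **31** 1052–1077.

Gao, F. (2008). Entropy estimate for $k$-monotone functions via small ball probability of integrated Brownian motion. *Electron. Commun. Probab.* **13** 121–130.

Gao, F., Li, W. V. and Wellner, J. A. (2010). How many Laplace transforms of probability measures are there? *Proc. Amer. Math. Soc.* **138** 4331–4344.

Gao, F. and Wellner, J. A. (2009). On the rate of convergence of the maximum likelihood estimator of a $k$-monotone density. *Sci. China Ser. A* **52** 1525–1538.

Karol', A. I. and Nazarov, A. I. (2010). Small ball probabilities for smooth Gaussian fields and tensor products of compact operators. arXiv:1009.4412.

Kuelbs, J. and Li, W. V. (1993). Metric entropy and the small ball problem for Gaussian measures. *J. Funct. Anal.* **116** 133–157.

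Laptev, A. A. (1974). Spectral asymptotic behavior of a class of integral operators. *Math. Notes* **16** 1038–1043.

Onsager, L. (1939). Electrostatic interaction of molecules. *J. Phys. Chem.* **43** 189–196.

Rogers, C. A. and Shephard, G. C. (1957). The difference body of a convex body. *Arch. Math.* **8** 220–233.

Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. *Ann. of Math.* **39** 811–841.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

Watson, G. N. (1944). *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press.

Widom, H. (1964). Asymptotic behavior of the eigenvalues of certain integral equations. II. *Arch. Rational Mech. Anal.* **17** 215–229.

Williamson, R. E. (1956). Multiply monotone functions and their Laplace transforms. *Duke Math. J.* **23** 189–207.
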